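# The Worst-Case Strength of Lifted Knapsack Cover Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Knapsack cover inequalities reduce the integrality gap of the minimum knapsack problem to 2. Letchford and Souli showed how to strengthen them by lifting. We ask what this lifting achieves in the worst case. For the minimum knapsack problem, the gap remains 2. For the maximum knapsack problem in which every item fits, the gap falls from 2 to exactly 3/2 under either of their two approximate procedures. It falls to exactly 4/3 under exact sequential lifting, and simultaneous lifting does no better. By contrast, ordinary cover inequalities leave a gap of 2, however the variables outside the cover are lifted from zero.

**Keywords:** knapsack problems; knapsack cover inequalities; lifting; integrality gaps

## 1 Introduction

Let $N=\{1,\dots,n\}$ be a set of items with positive integer weights $a_i$, none of which exceeds a given integer capacity $b$. The associated *knapsack polytope* is

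$$P=\operatorname{conv}\big\{x\in\{0,1\}^n : a^Tx\le b\big\},$$

and the *maximum knapsack problem* is to maximise $c^Tx$ over $P$, for a profit vector $c\ge0$. The linear programming (LP) relaxation can overestimate the optimum by a factor approaching 2, but never by more.

Many families of cutting planes are known for $P$, such as *lifted cover* inequalities [2, 15], *weight* inequalities [14] and *lifted pack* inequalities [1]. Letchford and Souli [9] studied the family obtained by lifting the *knapsack cover* inequalities of Carr *et al.* [5]. They gave two fast approximate lifting procedures, and showed by example that both can yield facets. It is natural to ask whether such lifting improves the bound by a guaranteed amount, and how much is lost by lifting only approximately.

We answer both questions. For the minimisation problem considered in [5], lifting does not improve the worst case. For the maximisation problem, it reduces the worst-case ratio from 2 to exactly 3/2 when either procedure of [9] is used, and to exactly 4/3 when it is done exactly. To our knowledge, no guarantee below 2 was previously known for any of the families just mentioned. Throughout, as in [9], lifting means *up-lifting*: the variables to be lifted are initially fixed at zero in $P$.

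Section 2 reviews the literature, Section 3 contains the results and proofs, and Section 4 closes with some remarks. We write $r^+$ for $\max\{r,0\}$ and $a(X)$ for $\sum_{i\in X}a_i$, and similarly for other vectors. The *excess* of a set $X$ is $e(X)=a(X)-b$, and $X$ is *feasible* if $e(X)\le0$. Two items are *compatible* if they form a feasible set, and they *conflict* otherwise. A *clique* is a set of pairwise conflicting items.

## 2 Literature Review

We describe the inequalities in Subsection 2.1, the ways of lifting them in Subsection 2.2, and known worst-case results in Subsection 2.3.

### 2.1 Cover and knapsack cover inequalities

A *cover* is a set $C\subseteq N$ with $\lambda=e(C)>0$. It yields the *cover inequality* (CI) $x(C)\le|C|-1$ and the *knapsack cover inequality* (KCI)

$$\sum_{i\in C}\min\{a_i,\lambda\}(1-x_i)\ge\lambda .$$

The two are equivalent when $C$ is minimal. In [5, 9], KCIs are written in the variables $y_i=1-x_i$, which satisfy $a^Ty\ge d$ with $d=a(N)-b$. The set $S$ and the number $d^-$ of [9] are our $N\setminus C$ and $\lambda$.

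### 2.2 Lifting

A *lifted* KCI (LKCI) is any valid inequality for $P$ of the form

$$\sum_{i\in C}\min\{a_i,\lambda\}(1-x_i)\ge\lambda+\sum_{i\in N\setminus C}\gamma_ix_i. \tag{1}$$

Lifted CIs are defined in the same way. In *exact sequential* lifting [12], the items outside $C$ are taken in some order, and each receives the largest coefficient that preserves validity. These coefficients are non-negative. The other valid choices of $\gamma$ include those obtained by *simultaneous* lifting.

The procedures in [9] follow Wolsey [16] in using superadditive functions. The first comes from mixed-integer rounding (MIR). It applies when $a^*=\max_{i\in C}a_i$ exceeds $\lambda$, and sets $\gamma_i=f(a_i)$, where

$$f(r)=\lambda\lfloor r/a^*\rfloor+\big((r\bmod a^*)-a^*+\lambda\big)^+ .$$

The second sets $\gamma_i=h(a_i)$, where $L=\{i\in C:a_i>\lambda\}$ and

$$h(r)=\min\big\{\eta+\lambda|J| : \eta+a(J)\ge\lambda+r,\ J\subseteq L,\ \eta\ge0\big\}-\lambda .$$

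It is proved in [9] that both choices are valid and that $f\le h$ on $[0,b]$. Closely related inequalities were obtained by Marchand and Wolsey [10] for knapsacks with a continuous variable.

### 2.3 Worst-case results

For the minimum knapsack problem, the KCIs give an integrality gap of 2 [5]. The gap is still 2 when all inequalities of bounded pitch are added [6].

For the maximum knapsack problem, a gap close to 2 survives a linear number of Sherali–Adams rounds [8]. It also survives all valid inequalities with integer coefficients up to $n^{1-\delta}$ [4]. On the positive side, a single disjunction gives a ratio of about 1.79 [4], and $t$ rounds of the Lasserre hierarchy give $t/(t-1)$ [8]. A ratio of $1+\epsilon$ can be reached with an extended formulation of polynomial size for fixed $\epsilon$ [3], or with a super-polynomial formulation in the original space obtained by rounding all possible objectives [7]. These results do not give guarantees for LKCIs.

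Like [8, 13], we will separate the items of large profit from the rest, and treat the rest fractionally. Those papers can enumerate or condition on the profitable items. Our task is to obtain a similar effect from the inequalities (1) alone.

## 3 The Strength of Lifted Knapsack Cover Inequalities

The *closure* of a family of inequalities is the set of points $x\in[0,1]^n$ that satisfy $a^Tx\le b$ and every member of the family. Let $z=\max\{c^Tx:x\in P\}$. The *gap* of the family is the supremum of $c^Tx/z$ over all instances with $0<a_i\le b$ for every $i$, all non-zero $c\ge0$, and all $x$ in the closure.

**Theorem 1** *For the maximum knapsack problem:*

*(a) the KCIs have gap 2, and so do the (up-)lifted CIs;*

*(b) the LKCIs obtained from $f$ have gap 3/2, and so do those obtained from $h$;*

*(c) the LKCIs obtained by exact sequential lifting have gap 4/3, and so does the family of all LKCIs.*

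Subsection 3.1 proves (a) and deals with the minimisation problem. Subsection 3.2 gives the lower bounds in (b) and (c). After some preparation in Subsection 3.3, we prove the upper bound in (b) in Subsection 3.4, and the one in (c) in Subsections 3.5 and 3.6.

### 3.1 Motivation

In all examples, $s\ge3$ is an integer that tends to infinity. Since no gap exceeds 2, the first two examples prove part (a).

**Example 1:** Take $b=2s+1$ and $s$ items of weight $s+1$ and profit 1, so that $z=1$. A cover of two items gives the KCI $x_i+x_j\le1$. For larger covers, $\lambda$ exceeds every weight, and the KCI follows from the knapsack constraint. So the point with all $x_i=2/(s+1)$ lies in the KCI closure. Its profit tends to 2. □

**Example 2:** Take $b=s^3$, one item of weight $s^3-s$ and profit $s^2-s$, and $s^2$ items of weight and profit 1. Then $z=s^2$. A cover consists of the large item and at least $s+1$ unit items. Since all unit items fit together, no lifting coefficient of its CI is positive. Hence the point with all $x_i=(s+1)/(s+2)$ satisfies every lifted CI. It also satisfies the knapsack constraint, and its profit divided by $z$ tends to 2. □

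The next example shows that lifting cannot improve the factor 2 of [5] for the minimisation problem.

**Example 3:** Minimise $2y_0+\sum_{i=1}^sy_i$ over the binary solutions of $sy_0+(s-1)\sum_{i=1}^sy_i\ge s$. The optimum is 2. Apart from the constraint itself, the LKCIs have the form $\sum_{i\ne j}y_i\ge1+\gamma_j(1-y_j)$ with $j\ge1$. The solution that uses only item 0 forces $\gamma_j\le0$. So the point with $y_0=0$ and all other $y_i=1/(s-1)$ satisfies every LKCI. Its cost tends to 1. □

### 3.2 Lower bounds

**Example 4:** Take $b=2s$, an item 0 of weight $s+1$ and profit 2, and items $1,\dots,s$ of weight $s$ and profit 1. Then $z=2$. The cover $\{0,i\}$ has $\lambda=1$ and $f(s)=h(s)=0$, so it yields only $x_0+x_i\le1$. Every other cover has $L=\emptyset$. For such a cover, $f$ does not apply, and $h(r)=r$ returns the knapsack constraint. Thus the point with $x_0=s/(s+1)$ and all other $x_i=1/(s+1)$ lies in both closures. Its profit tends to 3, so both gaps are at least 3/2. □

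**Example 5:** Take $b=2s+1$, the same items as in Example 4, and a further item $s+1$ of weight and profit 1. Then $z=3$. Put $\theta=(s-1)/(s+1)$, and let $x_0=x_{s+1}=\theta$ and $x_i=\theta/s$ for $1\le i\le s$. This point satisfies the knapsack constraint. We claim that it satisfies every LKCI.

The cover $\{0,i,s+1\}$ gives $x_0+x_i+x_{s+1}\le2$, which $x$ satisfies. No other item $j$ can receive a positive coefficient, since $\{i,j,s+1\}$ is feasible.

Any other cover $C$ contains two items $i,j$ of weight $s$ and has $\lambda\ge s-1$. Write an LKCI for $C$ as $\beta^Tx\le\delta$, where $\beta_l=\min\{a_l,\lambda\}$ on $C$ and $\delta=\beta(C)-\lambda\le b$. We have $\beta_i,\beta_j\ge s-1$. Since $\{i,j\}$ and $\{i,j,s+1\}$ are feasible, $\delta\ge2s-2$ and $\beta_{s+1}\le3$. Moreover, $\beta_0+\beta_l\le\delta$ for $1\le l\le s$. Hence $\beta^Tx\le\theta(\delta+3)\le\delta$.

The profit of $x$ tends to 4, so the family of all LKCIs has gap at least 4/3. □

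### 3.3 Two bounding lemmas

Fix $x\in[0,1]^n$ with $a^Tx\le b$. For $X\subseteq N$, let $u(X)=\sum_{i\in X}a_i(1-x_i)$, and let $\alpha(X)$ be the largest weight in $X$, with $\alpha(\emptyset)=0$.

Consider a list of $r$ items, each of profit at most $\rho$, with profit-to-weight ratios $\pi_1\ge\dots\ge\pi_r$. Let $\pi=\pi_{r+1}$ be a non-negative number that exceeds none of these ratios. Let $T_t$ consist of the first $t$ items, and put $T=T_r$ and $\Delta_t=\pi_t-\pi_{t+1}$. Summation by parts gives

$$\Lambda(T):=\sum_{i\in T}(c_i-\pi a_i)(1-x_i)=\sum_{t=1}^r\Delta_t\,u(T_t). \tag{2}$$

For a feasible set $V$ disjoint from $T$, define the *charge*

$$\phi_t(V)=\begin{cases}e(V\cup T_t)&\text{if } c(V\cup T_t)>z+\rho,\\ 0&\text{otherwise.}\end{cases}$$

**Lemma 1** *(a) If $c(V\cup T_t)>z+\rho$, then $\phi_t(V)>\alpha(T_t)$. In particular, charges are non-negative.*

*(b) We have $\sum_{t=1}^r\Delta_t\phi_t(V)\ge c(V\cup T)-\pi\,e(V\cup T)^+-z-\rho$.*

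**Proof.** For (a), delete the heaviest item of $T_t$ from $V\cup T_t$. The profit still exceeds $z$, so the excess is still positive.

For (b), let $\tau\ge0$ be the last index with $c(V\cup T_\tau)\le z+\rho$. If $\tau=r$, the right-hand side is not positive. Otherwise $c(V\cup T_\tau)>z$, so $e(V\cup T_\tau)>0$. Then $\phi_t(V)\ge a(T_t\setminus T_\tau)$ for $t>\tau$, and the sum is at least $c(T\setminus T_\tau)-\pi a(T\setminus T_\tau)$. It remains to note that $c(T\setminus T_\tau)\ge c(V\cup T)-z-\rho$ and $a(T\setminus T_\tau)\le e(V\cup T)$. □

Now partition $N$ into sets $K$ and $Q$, and sort $Q$ by non-increasing ratio. A *decomposition* of $x$ is a random feasible set $U\subseteq K$ with $\Pr[l\in U]=x_l$ for all $l\in K$. Its *outcomes* are the sets that have positive probability.

**Lemma 2** *Let $U$ be a decomposition of $x$. Let $T$ be an initial segment of $Q$, and let $\pi$ be the ratio of the next item, or 0 if $T=Q$. Then*

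$$c^Tx\le\mathbb E\big[c(U\cup T)-\pi\,e(U\cup T)\big]-\Lambda(T).$$

**Proof.** We have $c^Tx\le\pi b+\sum_{i\in N}(c_i-\pi a_i)x_i$. Drop the terms for $Q\setminus T$, which are not positive, and rearrange. □

### 3.4 Lifting via mixed-integer rounding

Since $f\le h$, the following proposition completes the proof of Theorem 1(b).

**Proposition 1** *For each $c\ge0$, one can find by sorting at most $n$ covers whose LKCIs, lifted with $f$, reduce the LP bound to at most $3z/2$.*

**Proof.** Sort $N$ by non-increasing profit, and let $K$ be the longest initial segment that is a clique. The next item, if any, is compatible with an item of at least the same profit. So every item of $Q=N\setminus K$ has profit at most $\rho=z/2$. Re-sort $Q$ by ratio and use all of it as the list, with $\pi=0$. Let $k$ be a heaviest item of $K$.

We use the set of the two lightest items of $K$ and the sets $T_t\cup\{k\}$ for $1\le t\le|Q|$, whenever these are covers to which $f$ applies. Let $x$ be feasible for the resulting LP.

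First we show that $x(K)\le1$. This is clear if $|K|=1$ or all weights in $K$ equal $b$. Otherwise, the two lightest items form a minimal cover with $a^*>\lambda$. Every other $l\in K$ has $f(a_l)\ge\lambda$, so the LKCI implies $x(K)\le1$. Thus $x$ has a decomposition with $|U|\le1$.

Next we show that $u(T_t)\ge\mathbb E\,\phi_t(U)$ for each $t$. Put $B=b-a(T_t)$. If $B\le0$, then $e(U\cup T_t)$ is never negative, and the knapsack constraint gives $u(T_t)\ge\mathbb E\,e(U\cup T_t)\ge\mathbb E\,\phi_t(U)$.

If $B>0$, then $\phi_t(\emptyset)=0$, and we may assume that some singleton has positive charge. By Lemma 1(a), $T_t\cup\{k\}$ is a cover with $\lambda=a_k-B>\alpha(T_t)$. So $a^*=a_k>\lambda$, and $f(a_l)=(a_l-B)^+$ for $l\in K$. The LKCI therefore implies

$$u(T_t)\ge\sum_{l\in K}(a_l-B)^+x_l\ge\mathbb E\,\phi_t(U).$$

(The first inequality is a weight inequality [14], restricted to $T_t\cup K$.)

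By (2) and Lemma 1(b), $\Lambda(Q)\ge\mathbb E\,c(U\cup Q)-3z/2$. Now apply Lemma 2. □

### 3.5 Three consequences of sequential lifting

From now on, $x$ lies in the closure of the sequentially lifted KCIs. Scale $c$ so that $z=3$, and let $K=\{i:c_i>1\}$ and $Q=N\setminus K$. No three items of $K$ fit together. Number the items of $K$ as $1,\dots,|K|$ in non-decreasing order of weight.

**Lemma 3** *We have $x(I)\le1$ for every clique $I\subseteq N$, and $x$ has a decomposition.*

**Proof.** Any two items of a clique form a minimal cover. Lifting the other items of the clique first gives each of them coefficient 1 in the CI. This proves the first claim.

The convex hull of the feasible subsets of $K$ is down-monotone. So, for the second claim, it suffices to show that $\sum_{l\in K}\beta_lx_l\le1$ for each vertex $\beta$ of

$$\big\{\beta\in[0,1]^K:\beta_l+\beta_{l'}\le1\text{ for all compatible } l\ne l'\big\}.$$

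This is a fractional stable set polytope, so its vertices are half-integral [11]. Let $I$ and $J$ be the sets on which $\beta$ equals 1 and $1/2$, respectively. Each item of $I$ conflicts with all other items of $I\cup J$. If $J=\emptyset$, the first claim applies.

Otherwise, $|J|\ge3$ and the three lightest items of $J$ are pairwise compatible. For if not, every compatible pair in $J$ would contain the lightest item of $J$. We could then change $\beta$ by a small $\pm\delta$ on that item and by $\mp\delta$ on the rest of $J$, so $\beta$ would not be a vertex.

These three items form a minimal cover $C$, whose KCI is $x(C)\le2$. Lift $I$ first, which gives coefficients 2, and then lift $J\setminus C$. Suppose that $l\in J\setminus C$ is compatible with an item $l'$ already present. Then $l'$ is in $C$ or is compatible with the lightest item of $C$, so its coefficient is at most 1. Hence $l$ receives at least 1, and the LKCI implies $2x(I)+x(J)\le2$. □

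The next two lemmas use covers $X\cup A$ with $X\subseteq Q$ and $A\subseteq K$. Put $B=b-a(X)$, so that $\lambda=a(A)-B$. We lift $K\setminus A$ first and discard the non-negative terms for $Q\setminus X$. This shows that $x$ satisfies

$$\sum_{i\in X}\min\{a_i,\lambda\}(1-x_i)\ge\sum_{l\in K}\gamma_lx_l-\mu, \tag{3}$$

where $\gamma_l=\min\{a_l,\lambda\}$ for $l\in A$ and $\mu=\gamma(A)-\lambda$.

To describe the other coefficients, define, for feasible $Y\subseteq K$,

$$\nu(Y)=\min\Big\{\sum_{i\in J}\min\{a_i,\lambda\}:J\subseteq X,\ a(J)\ge a(Y)-B\Big\}.$$

This quantity is non-decreasing in $a(Y)$, vanishes when $a(Y)\le B$, and is at least $\min\{\lambda,(a(Y)-B)^+\}$. If $\lambda\ge\alpha(X)$, then

$$(a(Y)-B)^+\le\nu(Y)\le(a(Y)-B)^++\alpha(X). \tag{4}$$

Validity of (3) means that $\gamma(Y)\le\mu+\nu(Y)$ for all feasible $Y\subseteq K$. When $l$ is lifted, $\gamma_l$ is the minimum of the non-negative *terms*

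$$\mu+\nu(Y\cup\{l\})-\gamma(Y),$$

where $Y$ is empty or consists of one item that is already present and is compatible with $l$.

**Lemma 4** *Let $A=D\cup\{k\}$ be feasible, where $k\notin D$ and $|D|\le1$. Put $w=a(D)$. Suppose that $\lambda>\alpha(X)$ and $w+\alpha(X)\le\min\{B,a_k\}$. Then $u(X)\ge\sum_{l\in K}\gamma_lx_l-\mu$ for coefficients with $\gamma(D)=\mu=\min\{w,\lambda\}$ and*

$$\gamma_l\ge\min\big\{(a_l+w-B)^+,\ \mu+(a_l-B)^+\big\}\qquad(l\in K\setminus D).$$

**Proof.** Since $w\le B$, we have $\gamma_k=\lambda=a_k+w-B$ and $\mu=\gamma(D)$. Lift $K\setminus A$ in increasing order. By (4), the terms for $Y=\emptyset$ and $Y=D$ satisfy the bound.

Consider $Y=\{l'\}$ with $l'\notin D$. The set $D\cup\{l'\}$ is feasible: either $a_{l'}\le a_k$, or $a_l\ge a_{l'}>a_k\ge w$ and $\{l,l'\}$ is feasible. Hence $\gamma_{l'}\le\nu(D\cup\{l'\})$.

If $w+a_{l'}\le B$, then $\gamma_{l'}=0$, and the term is at least the one for $Y=\emptyset$. Otherwise, (4) shows that the term is at least $\mu+a_l-w-\alpha(X)$. This is at least $a_l+w-B$, because $\mu+B-w=\min\{B,a_k\}\ge w+\alpha(X)$. □

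**Lemma 5** *Let $A=\{j,j+1\}$ be feasible, with $a_{j+1}\le B$ and $\lambda>0$. Let $M$ be a set of items of profit greater than 2. Then*

$$\sum_{i\in X}\min\{a_i,\lambda\}(1-x_i)\ge\lambda\Big(\sum_{l\ge j}x_l-1\Big)+\sum_{l<j}(a_l+a_{l+1}-B)^+x_l+\sum_{m\in M}\nu(\{m\})x_m,$$

*where $l$ ranges over $K$.*

**Proof.** Here $\gamma_j=\gamma_{j+1}=\mu=\lambda$. First lift $j-1,j-2,\dots,1$. For such an item $l$, the term for $Y=\emptyset$ equals $\lambda$, so $\gamma_l\le\lambda$. Each item $l'$ already present has $l'>l$ and $\gamma_{l'}\le\lambda$. Its term is therefore at least $\nu(\{l,l'\})\ge(a_l+a_{l+1}-B)^+$. The last quantity is at most $\lambda$, so it is a lower bound on $\gamma_l$.

Then lift the items $l>j+1$. The terms for $Y=\emptyset$ and $Y=\{j\}$ are at least $\lambda$. If another item $l'$ is compatible with $l$, then it is compatible with $j$, and $\gamma_{l'}\le\nu(\{j,l'\})\le\nu(\{l,l'\})$. So its term is at least $\lambda$ too, and $\gamma_l\ge\lambda$.

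Finally, each $m\in M$ conflicts with all other items of $K$. Hence $m>j+1$ and $\gamma_m=\lambda+\nu(\{m\})$. □

### 3.6 The gap under exact lifting

Together with Example 5, the following proposition proves Theorem 1(c).

**Proposition 2** *Every point $x$ in the closure of the sequentially lifted KCIs satisfies $c^Tx\le4z/3$.*

**Proof.** We keep the notation of Subsection 3.5, so we must show that $c^Tx\le4$.

*Step 1: choosing the decomposition.* In a pair $\{l,l'\}\subseteq K$ with $l<l'$, call $l$ the *lower* item and $l'$ the *upper* item. Give this pair the cost $l\cdot l'$, and give smaller sets cost 0. By Lemma 3 and compactness, there is a decomposition $U$ of minimum expected cost. Its outcomes have three properties.

- **(A)** If some outcome is a pair, then no outcome is empty.
- **(B)** If two outcomes are pairs, the lower item of one is at most the upper item of the other.
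- **(C)** If $\{m\}$ and $\{l,l'\}$ are outcomes with $l<l'$, then $m=l$ or $m\ge l'$.

Indeed, if (A) fails, we can move a little probability from $\emptyset,\{l,l'\}$ to $\{l\},\{l'\}$. If (B) fails with $i<i'<l<l'$, we move it from $\{i,i'\},\{l,l'\}$ to $\{i,l'\},\{i',l\}$. If (C) fails, we move it from $\{m\},\{l,l'\}$ to $\{l'\},\{l,m\}$. Each move preserves feasibility and the marginals, and lowers the cost.

*Step 2: choosing the list.* Let $w$ be the smallest weight of an outcome. Sort $Q$ by ratio, let $T_t$ be its initial segments, and put $B_t=b-a(T_t)$. Let $r\ge0$ be the largest index with

$$w+\alpha(T_r)\le B_r. \tag{5}$$

We use the list $T=T_r$, with $\rho=1$ and with $\pi$ as in Lemma 2. Put

$$W(U)=c(U\cup T)-\pi\,e(U\cup T)-4 .$$

By Lemma 2, it suffices to prove that $\mathbb E\,W(U)\le\Lambda(T)$.

We claim that $W(U)\le0$ for any outcome with $e(U\cup T)\le0$. This is clear if $T=Q$, so assume that $T'=T_{r+1}$ exists. Every item of $T'$ has ratio at least $\pi$ and profit at most 1, so $\pi\alpha(T')\le1$. If $U\cup T'$ is infeasible, then $-e(U\cup T)<\alpha(T')$, and $W(U)\le3+1-4$. If it is feasible, then $-e(U\cup T')<\alpha(T')$ by the choice of $r$. Replacing $T$ by $T'$ does not change $W(U)$, so again $W(U)\le0$.

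Combining the claim with Lemma 1, we obtain, for every outcome,

$$W(U)>0\ \Longrightarrow\ c(U\cup T)>4\ \text{ and }\ e(U\cup T)>\alpha(T), \tag{6}$$

$$W(U)\le\sum_{t=1}^r\Delta_t\phi_t(U). \tag{7}$$

Since $c(U)\le3$, we may assume by (6) that $c(T)>1$. In particular, no pair from $K$ fits together with $T$.

We also have

$$u(T_t)\ge\sum_{l\in K}\phi_t(\{l\})\,x_l\qquad(1\le t\le r). \tag{8}$$

To see this, suppose that $\phi_t(\{k\})>0$ for some $k$. By Lemma 1(a) and (5), we can apply Lemma 4 with $X=T_t$ and $D=\emptyset$. It gives $\mu=0$ and $\gamma_l\ge(a_l-B_t)^+$, as required.

If no outcome is a pair, then (2), (7) and (8) finish the proof, since $\phi_t(\emptyset)=0$. Otherwise, let $k$ be the largest item that belongs to a pair among the outcomes. There are two cases.

*Step 3: the case $a_k>B_r$.* By (5), an outcome of weight $w$ fits together with $T$. It is therefore not a pair, and by (A) it is a singleton $\{m\}$. Since $a_m\le B_r<a_k$, we have $m<k$, and (C) shows that $\{m,k\}$ is an outcome.

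Every pair among the outcomes contains $m$. Indeed, by (C), either its lower item is $m$ or its upper item is at most $m$, and by (B) its upper item is at least $m$. Also, by (C), every other singleton outcome $\{l\}$ has $l\ge k$.

By (2) and (7), it suffices to show that $u(T_t)\ge\mathbb E\,\phi_t(U)$ for each $t\le r$. If no pair among the outcomes has positive charge, this follows from (8). Otherwise, $\lambda=w+a_k-B_t>\alpha(T_t)$. Moreover, $w+\alpha(T_t)\le B_r\le\min\{B_t,a_k\}$. So Lemma 4 applies with $X=T_t$ and $D=\{m\}$, and gives $u(T_t)\ge\mathbb E[\gamma(U)-\mu]$. We check that $\gamma(U)-\mu\ge(a(U)-B_t)^+$ for each outcome.

- For $U=\{m\}$, both sides are 0.
- For $U=\{m,l\}$, we have $l\le k$, so $a_l+w-B_t\le\min\{\lambda,\ w+(a_l-B_t)^+\}\le\mu+(a_l-B_t)^+$. Hence $\gamma_l\ge(a_l+w-B_t)^+$.
- For $U=\{l\}$ with $l\ge k$, the number $a_l+w-B_t$ is at least $\lambda\ge\mu$ and at least $\mu+a_l-B_t$. Hence $\gamma_l\ge\mu+(a_l-B_t)^+$.

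Since $(a(U)-B_t)^+\ge\phi_t(U)$, this settles the first case.

*Step 4: the case $a_k\le B_r$.* Now each item of a pair among the outcomes fits together with $T$. Put $\epsilon=c(T)-1$. Since $c_k+c(T)\le3$, we have $0<\epsilon<1$. Define

$$H=\{i\in T:c_i>\epsilon\},\qquad M=\{m\in K:c_m>3-\epsilon\}.$$

We will use $H$ to account for the pairs with the largest lower items, and Lemma 1 with $\rho=\epsilon$ for the remaining pairs.

We need three bounds on $W$. First, by (6), a singleton outcome outside $M$ has $W(U)\le0$. Second, an outcome that is a pair with lower item $l$ satisfies

$$W(U)\le W_l:=\big(c_l-1-\pi\,e(\{l,l+1\}\cup T)\big)^+, \tag{9}$$

because its upper item has profit at most $3-c(T)$ and weight at least $a_{l+1}$. Third, let $\omega$ be the largest value of $W(U)^+$ over all outcomes. If $W(U)>0$ and $i\in H$, then (6) gives $W(U)\le\epsilon-\pi e(U\cup T)\le c_i-\pi a_i$. Hence

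$$\omega\le c_i-\pi a_i\qquad(i\in H). \tag{10}$$

For each $i\in H$, the set $M\cup\{i\}$ is a clique, since any two of its items have total profit above 3. By Lemma 3, every summand in

$$q=\sum_{i\in H}\big(1-x_i-x(M)\big)$$

is non-negative.

Let $p_l$ be the probability that $U$ is a pair with lower item $l$. Obtain $p'\ge0$ from $p$ by removing a total mass of $\min\{q,\sum_lp_l\}$, starting from the largest indices. We claim that

$$\Lambda(T\setminus H)\ge\sum_lp'_lW_l. \tag{11}$$

We may assume that $p'\ne0$. Let $j$ be the largest index with $p'_j>0$. Then $\{j,j+1\}$ is feasible and $a_{j+1}\le a_k\le B_r$. By (A)–(C), the largest item of every outcome is at least $j$. Therefore

$$\sum_{l\ge j}x_l-1=\sum_{l\ge j}p_l=q+p'_j,\qquad x_l=p'_l\quad(l<j). \tag{12}$$

Let $R_t$ consist of the first $t$ items of $T\setminus H$, and put $V_l=\{l,l+1\}\cup H$. We show that, for every $t\ge0$,

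$$u(R_t)\ge\sum_{l\le j}p'_l\,e(V_l\cup R_t)^+ . \tag{13}$$

Put $\lambda=e(V_j\cup R_t)$. If $\lambda\le0$, the right-hand side is 0. Otherwise, apply Lemma 5 with $X=H\cup R_t$, and write $\kappa=\sum_{i\in H}\min\{a_i,\lambda\}$. The left-hand side in that lemma is at most $u(R_t)+\lambda q+\kappa\,x(M)$. Each $m\in M$ conflicts with every item of $H$, so $\nu(\{m\})\ge\kappa$. After substituting (12), the terms $\lambda q$ and $\kappa\,x(M)$ cancel, which leaves (13).

Taking $t=0$ in (13) shows that $V_j$ is feasible, and hence so is each $V_l$ with $l\le j$. We can therefore apply Lemma 1 to $V_l$ and the list $T\setminus H$, with $\rho=\epsilon$ and the same $\pi$. Denote the resulting charges by $\phi'_t$ and the differences of ratios by $\Delta'_t$. Since $e(\{l,l+1\}\cup T)>0$ and $c_{l+1}>1$,

$$\sum_t\Delta'_t\phi'_t(V_l)\ge\big(c_l+c_{l+1}-2-\pi\,e(\{l,l+1\}\cup T)\big)^+\ge W_l. \tag{14}$$

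Now (2), (13) and (14) give (11).

If $H\ne\emptyset$, then (10) gives

$$\sum_{i\in H}(c_i-\pi a_i)(1-x_i)\ge\omega\big(q+x(M)\big).$$

The right-hand side bounds the contribution to $\mathbb E\,W(U)$ of the removed mass of pairs and of the singletons in $M$. By (9), the right-hand side of (11) bounds that of the remaining pairs. Adding the two inequalities gives $\Lambda(T)\ge\mathbb E\,W(U)$.

Finally, suppose that $H=\emptyset$, so that $p'=p\ne0$, $R_t=T_t$ and $\Delta'_t=\Delta_t$. We claim that

$$u(T_t)\ge\sum_{l\le j}p_l\,\phi'_t(V_l)+\sum_{m\in M}\phi_t(\{m\})\,x_m\qquad(1\le t\le r). \tag{15}$$

If the first sum is 0, this follows from (8). Otherwise, Lemma 1(a) gives $\lambda=e(V_j\cup T_t)>\alpha(T_t)$. Then $\nu(\{m\})\ge\phi_t(\{m\})$ by (4), and (15) follows from Lemma 5 and (12).

Multiply (15) by $\Delta_t$ and sum over $t$. By (2), (7), (9) and (14), we again obtain $\Lambda(T)\ge\mathbb E\,W(U)$. □

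## 4 Concluding Remarks

For the maximum knapsack problem, neither unlifted KCIs nor up-lifted CIs improve the worst case of the LP bound, but LKCIs do. This gives one answer to the request in [9] for a comparison between LKCIs and lifted CIs.

The guarantees extend to several constraints. Since $P$ is down-monotone, Theorem 1 shows that the closures in (b) and (c) lie in $\frac32P$ and $\frac43P$, respectively. Consider any 0-1 packing problem with non-negative profits in which each item is feasible on its own. Adding these LKCIs for every row gives a bound within a factor 3/2 or 4/3 of the one obtained by intersecting the knapsack polytopes of the rows.

Some questions remain. Proposition 2 concerns the closure, and we have not given an efficient separation algorithm for it. If all valid superadditive lifting functions are allowed, the gap lies between 4/3 and 3/2, but we do not know its value. We have also not analysed inequalities in which some variables are first fixed at one and then lifted.

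## References

[1] A. Atamtürk (2005) Cover and pack inequalities for (mixed) integer programming. *Ann. Oper. Res.*, 139, 21–38.

[2] E. Balas (1975) Facets of the knapsack polytope. *Math. Program.*, 8, 146–164.

[3] D. Bienstock (2008) Approximate formulations for 0-1 knapsack sets. *Oper. Res. Lett.*, 36, 317–320.

[4] D. Bienstock & B. McClosky (2012) Tightening simple mixed-integer sets with guaranteed bounds. *Math. Program.*, 133, 337–363.

[5] R.D. Carr, L.K. Fleischer, V.J. Leung & C.A. Phillips (2000) Strengthening integrality gaps for capacitated network design and covering problems. In *Proceedings of SODA XI*, pp. 106–115.

[6] Y. Faenza, I. Malinović, M. Mastrolilli & O. Svensson (2018) On bounded pitch inequalities for the min-knapsack polytope. arXiv:1801.08850.

[7] Y. Faenza & L. Sanità (2015) On the existence of compact ε-approximated formulations for knapsack in the original space. arXiv:1503.04717.

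[8] A.R. Karlin, C. Mathieu & C.T. Nguyen (2010) Integrality gaps of linear and semi-definite programming relaxations for knapsack. arXiv:1007.1283.

[9] A.N. Letchford & G. Souli (2020) Lifting the knapsack cover inequalities for the knapsack polytope. *Oper. Res. Lett.*, 48, 607–611.

[10] H. Marchand & L.A. Wolsey (1999) The 0-1 knapsack problem with a single continuous variable. *Math. Program.*, 85, 15–33.

[11] G.L. Nemhauser & L.E. Trotter (1974) Properties of vertex packing and independence system polyhedra. *Math. Program.*, 6, 48–61.

[12] M.W. Padberg (1975) A note on zero-one programming. *Oper. Res.*, 23, 833–837.

[13] S. Sahni (1975) Approximate algorithms for the 0/1 knapsack problem. *J. ACM*, 22, 115–124.

[14] R. Weismantel (1997) On the 0/1 knapsack polytope. *Math. Program.*, 77, 49–68.

[15] L.A. Wolsey (1975) Faces for a linear inequality in 0–1 variables. *Math. Program.*, 8, 165–178.

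[16] L.A. Wolsey (1977) Valid inequalities and superadditivity for 0-1 integer programs. *Math. Oper. Res.*, 2, 66–77.
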